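\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{float}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dif}{\mathrm{d}}

\title{\bf Sparse Random Transition Matrices for Stiff Markov Jump Processes
in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation and Bayesian inference for Markov jump processes usually rely on
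Gillespie's algorithm or uniformization, whose costs grow linearly with the
jump rates, or on dense matrix exponentials. We show that both costs can be
avoided at Monte Carlo accuracy. Let $A$ be any rate matrix with $N$ states and
$m$ nonzero elements, and fix $\gamma>0$. In time $(m+N/\epsilon^2)N^\gamma$, up
to polylogarithmic factors, we construct a sparse random transition matrix whose
action on any fixed function bounded by one agrees with that of $e^{tA}$ to root
mean square error $\epsilon$ in the supremum norm. The rates and the time $t$
enter the cost only through logarithms, and no reversibility or mixing is
assumed. In particular, the state at time $t$ can be simulated to total variation
error $\epsilon$ at this cost. For noisy observations of bounded informativeness,
we obtain a consistent Markov chain Monte Carlo method for the parameters. Its
expected cost per iteration is almost linear in $m$, polylogarithmic in the rates
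and essentially quadratic in the number of observations. If the ideal marginal
sampler has a spectral gap, the asymptotic variance of our method is within an
absolute constant of that sampler's worst-case asymptotic variance.
\end{abstract}

\section{Introduction}
Markov jump processes (MJPs) describe chemical reactions, queues and many other
systems that evolve in continuous time. They are often \emph{stiff}: a very large
number of jumps can occur between two observations. Parameter inference then
involves a choice between two costs. An `ideal' Metropolis-Hastings (MH) sampler
integrates out the path, which with dense matrix
exponentials~\citep{FS06} takes time cubic in the number of states.
Uniformization~\citep{Jensen53,RT13} preserves sparsity, and \citet{ZR21} used it
to build a sampler that, under their assumptions, inherits geometric ergodicity
from the ideal one. However, each of their iterations passes over a Poisson grid
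whose size is proportional to the largest rate. Their ergodicity proof is mostly
concerned with large rates, and this is where an iteration becomes arbitrarily
expensive. Particle methods~\citep{ADH10} likewise pay for every jump that they
simulate.

We show that stiffness need only cost logarithmic factors. Uniformization
replaces $e^{tA}$ with a random transition matrix. We construct a different one,
which is sparse and can be generated in time almost linear in the size of $A$
(algorithm~\ref{alg:main}). On any fixed bounded function, it has the root mean
square error $\epsilon$ that one would get from about $\epsilon^{-2}$ independent
simulations from \emph{every} initial state (theorem~\ref{thm:main}). This holds
for all finite-state MJPs. To our knowledge, running times of this order were
previously available only for reversible processes~\citep{OSV12}, or for errors
weighted by the stationary distribution~\citep{APPSV23}.

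We then remove the bias of this matrix and use it for parameter inference
(theorem~\ref{thm:mcmc}). That result assumes a bound on how informative the
observations are about the hidden state, and a spectral gap for the ideal
sampler. Its cost per iteration is quadratic in the number of observations.

\section{Markov jump processes and Bayesian inference}
Let $S(\cdot)$ be an MJP on $\cS=\{1,\dots,N\}$, $N\ge2$, with rate matrix $A$.
Off-diagonal elements of $A$ are nonnegative, its rows sum to $0$, and
$A_s=-A_{ss}$ is the rate of leaving $s$. For a function $h$ on $\cS$,
\[
 (e^{tA}h)(s)=\E[h(S(t))\mid S(0)=s].
\]
We are given $A$ as a list of at most $m$ nonzero elements, where $m\ge N$.
Functions are column vectors, distributions are row vectors, and $e_s$ is the
indicator function of $s$.

In the Bayesian model, $A=A(\theta)$ for a parameter $\theta\in\mathbb{R}^p$ with
prior density $P(\theta)$, and $S(0)\sim\pi_0$. Observations $X=(x_1,\dots,x_n)$
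are made at times $t_1<\dots<t_n$ in $[0,t_{end}]$. They are independent given the
path, with likelihoods $P(x_i\mid S(t_i),\theta)$. Let $G_i$ be the diagonal
matrix of these likelihoods, and put $t_0=0$ and
$P_i=e^{(t_i-t_{i-1})A(\theta)}$. Then
\begin{equation}\label{eq:lik}
 P(X\mid\theta)=\pi_0P_1G_1P_2G_2\cdots P_nG_n\mathbf{1}.
\end{equation}
The ideal sampler is the MH algorithm for $P(\theta\mid X)$ that evaluates
equation~\eqref{eq:lik} exactly.

\subsection{Uniformization and its cost}
Take a positive $\Omega\ge\max_sA_s$, and set $B=I+A/\Omega$. Uniformization is
the identity
\begin{equation}\label{eq:unif}
 e^{tA}=\E[B^K],\qquad K\sim\text{Poisson}(\Omega t).
\end{equation}
Conditioning on the Poisson grid replaces each $P_i$ in equation~\eqref{eq:lik}
with a power of $B$. One pass over the grid takes order $m\Omega t_{end}$
operations.

Throughout, we count arithmetic operations and fix a constant $\gamma>0$. For an
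accuracy $\epsilon\in(0,1)$, write
\[
 L=2+\log\big(N(1+\Omega t)/\epsilon\big).
\]
The notation $\tO(\cdot)$ hides a polynomial in $L$ that depends only on $\gamma$.

\section{Na\"{\i}ve squaring with subsampling}
For large $\ell=2^J$, the matrix $e^{tA}$ is close to $(I+tA/\ell)^\ell$, which
needs only $J$ squarings. The squares become dense, so one might replace each row
after each squaring with the empirical distribution of a few draws.

This fails because every error is reused in all later squarings. A transition of
probability $1/\ell$ will almost always be lost, although it affects the answer by
a constant. Small relative errors are not safe either. If the rates of a Poisson
process are all changed by a fraction $\eta$, its state moves by $\eta\Omega t$,
against a standard deviation of $\sqrt{\Omega t}$. The next section uses random
changes that preserve a stationary measure exactly, and that only exchange mass
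between states which the chain already mixes well.

\section{An improved squaring algorithm}
A \emph{flow} is a nonnegative matrix $C$ whose row sums and column sums both equal
a positive vector $\mu$. With $D=\text{diag}(\mu)$, its transition matrix is
$B_C=D^{-1}C$. The matrix $CD^{-1}C$ is a flow with the same $\mu$, and has
transition matrix $B_C^2$. For any nonnegative matrix $\Gamma$, define
\[
 \cE_\Gamma(f,g)=\sum_{s,z}\Gamma(s,z)\big(f(s)-g(z)\big)^2 .
\]

\begin{definition}
A \emph{swap} $\sigma$ of length $k$ consists of a weight $w>0$, states
$s_1,\dots,s_k$ and distributions $\nu_1,\dots,\nu_k$ on $\cS$, indexed modulo $k$.
Set
\[
 \Gamma_\sigma=w\sum_i e_{s_i}(\nu_i+\nu_{i-1}),\qquad
 \Delta_\sigma=w\sum_i e_{s_i}(\nu_i-\nu_{i-1}).
\]
A family of swaps is \emph{disjoint} in $C$ if $\sum_\sigma\Gamma_\sigma\le C$
elementwise. A swap is \emph{$(\delta,\delta')$-light} in $C$ if, for all $f,g,i,j$,
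\begin{equation}\label{eq:light}
 w\big(f(s_i)-f(s_j)\big)^2\le\delta\,\cE_C(f,g),\qquad
 w(\nu_ig-\nu_jg)^2\le\delta'\,\cE_C(f,g).
\end{equation}
A \emph{round} takes a disjoint family and replaces $C$ with
$C+\sum_\sigma\xi_\sigma\Delta_\sigma$, where the $\xi_\sigma$ are independent
uniform signs.
\end{definition}
\noindent The rows and columns of $\Delta_\sigma$ sum to zero, and
$|\Delta_\sigma|\le\Gamma_\sigma$ elementwise. A round therefore returns a flow
with the same $\mu$.

The \emph{graph} of an integer-valued flow is a bipartite multigraph on two copies
of $\cS$. It has an edge $(s,z)$ of weight $2^i$ whenever the $i$th binary digit of
$C(s,z)$ is $1$. The \emph{leverage} of an edge $e=(s,z)$ of weight $w_e$ is the
least $\tau_e$ such that
\[
 w_e\big(f(s)-g(z)\big)^2\le\tau_e\,\cE_C(f,g)\quad\text{for all } f,g .
\]
This is its weight times its effective resistance, so $\tau_e\le1$, and
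$\sum_e\tau_e\le2N$ by Foster's identity. We use three published algorithms.
\begin{description}
\item[PageRank] \citep{CKPPSV16,CKKPPRS18}. Given a stochastic matrix $B_0$ with
 $O(m)$ nonzero elements and $\beta,\eta\in(0,1)$, the solution of
 $\pi=(1-\beta)\pi B_0+\beta\mathbf{1}^\top/N$ can be found to elementwise error
 $\eta$ in time $m\log^{O(1)}(N/(\beta\eta))$.
\item[Leverages] \citep{SS11}. For a graph with $M$ edges and weights in $[1,U]$,
 numbers $\hat\tau_e\in[\tau_e,2\tau_e]$ can be found for all edges in time
 $M\log^{O(1)}(MU)$.
\item[Short cycles] \citep{LSY19,PY19}. For an unweighted graph with $2N$ vertices
 and $M$ edges, all but $O(N\log N)$ edges can be partitioned into cycles of length
 at most $2k$ in time $(M+N)N^\gamma\log^{O(1)}N$. Here $k\ge2$ is bounded by a
 polynomial in $\log N$ that depends only on $\gamma$.
\end{description}
These may be randomized. Repeating them, and taking medians or checking the output,
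reduces the failure probability at logarithmic cost.

Our algorithm has parameters $\delta=\epsilon^2L^{-c}$ and $\delta'=L^{-c}$, where
$c$ is a large constant depending only on $\gamma$. It keeps $\mu$ fixed and
integer-valued, and uses three operations.

\medskip\noindent\textbf{Repair} takes a nonnegative matrix with row and column
sums at most $\mu$, and rounds its elements down to integers. While some row sum is
too small, so is some column sum, and it raises the element where they meet until
one of the two is correct. This gives an integer flow with at most $2N$ new nonzero
elements.

\medskip\noindent\textbf{Thin} takes an integer flow whose graph has $M$ edges, and
repeats the following $\lceil\log_2M\rceil$ times. Form the graph of the current
flow, and select the edges with $\hat\tau_e\le\delta/(4k^2)$. Decompose the selected
edges of each weight into short cycles. On each cycle, double every second edge and
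delete the others, choosing between the two ways of doing so with a fair coin.

\medskip\noindent\textbf{Square} takes an integer flow $C$. For each state $y$, cut
$[0,1)$ into half-open intervals of lengths $B_C(y,z)$, labelled by $z$. For a dyadic
interval $I$, let $\nu_{y,I}$ be the distribution of the label at a uniform point of
$I$. A \emph{cell} $(y,I)$ holds \emph{tokens} $(s,w)$, whose weights $w$ are powers
of two and sum to $|I|\mu(y)$. A collection of cells represents the sum of
$w\,e_s\nu_{y,I}$ over all its tokens.

Start with the cells $(y,[0,1))$. Cut each edge $e=(s,y)$ into $2^r$ equal tokens for
the cell at $y$, where $2^r$ is the least power of two that is at least
$\max(1,4\hat\tau_e/\delta)$. These cells represent $CD^{-1}C$. Call a cell
\emph{open} if $I$ meets at least three labelled intervals. While there are open
cells, process all of them as follows.
\begin{itemize}
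\item Halve tokens until each has weight at most $\delta'|I|\mu(y)/2$.
\item Pair tokens of equal weight, leaving at most one of each weight unpaired.
\item Replace the cell with $(y,I_+)$ and $(y,I_-)$, where $I_\pm$ are the halves of
 $I$. Send one token of each pair to each new cell, according to a fair coin. Send
 half of each unpaired token to each new cell.
\end{itemize}
Finally, return the represented matrix, to which each token contributes at most two
elements.

\begin{algorithm}[H]
\caption{A sparse random approximation to $e^{tA}$}\label{alg:main}
\begin{tabular}{ll}
\textbf{Input:} & A rate matrix $A$, a time $t$, and an accuracy $\epsilon\in(0,1)$.\\
\textbf{Output:} & A sparse stochastic matrix $\hat P$.\\ \hline
\end{tabular}
\begin{algorithmic}[1]
\State Let $\ell=2^J$ be the least power of two with $\ell\ge16(1+\Omega t)^2/\epsilon$.
 Set $B_0=I+tA/\ell$, $\beta=\epsilon/(200\ell)$ and $U=N^2/\beta^2$.
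\State Approximate the PageRank vector $\pi$ of $B_0$ by $\hat\pi$, to error
 $\beta^2/N$. Set $\mu=\lceil U\hat\pi\rceil$.
\State $C\gets\text{Thin}(\text{Repair}((1-4\beta)DB_0))$.
\State \textbf{Repeat $J$ times:} $C\gets\text{Thin}(\text{Repair}(\text{Square}(C)))$.
\State Return $\hat P=B_C$.
\end{algorithmic}
\end{algorithm}
\noindent If a failed subroutine makes a step impossible, or causes the time or size
bound below to be exceeded, we stop and return the identity matrix.

\begin{proposition}\label{prop:alg}
Suppose the three subroutines always succeed. Then:
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:main} takes time $\tO((m+N/\epsilon^2)N^\gamma)$, and
 $\hat P$ has $\tO(N/\epsilon^2)$ nonzero elements.
\item[(ii)] The transition matrix after the first Repair is within $6\beta$ of $B_0$ in
 total variation in every row. Each later Repair also moves every row by at most
 $6\beta$.
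\item[(iii)] Each repetition in Thin is a round of $(\delta,\delta')$-light swaps of
 length at most $k$.
\item[(iv)] Square starts from $CD^{-1}C$ and performs at most
 $d=\lceil\log_2(2U)\rceil$ rounds of swaps of length $2$. These are
 $(\delta,\delta')$-light in the current flow $C'$ whenever
 $\cE_{C'}\ge\frac12\cE_{CD^{-1}C}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We begin with (ii). Since $\pi\ge\beta/N$, we have
$(1-\beta)U\pi\le\mu\le(1+2\beta)U\pi$. In particular $\mu(s)\ge N/(2\beta)$ and
$\sum_s\mu(s)\le2U$. Also $\pi B_0\le\pi/(1-\beta)$, so the column sums of
$(1-4\beta)DB_0$ are at most $(1-4\beta)(1+2\beta)(1-\beta)^{-2}\mu\le\mu$. Thus the
first Repair has a valid input. Rounding down removes at most $N\le2\beta\mu(s)$ from
row $s$, and the factor $1-4\beta$ removes $4\beta\mu(s)$. This proves (ii).

For (iii), a cycle with edges $(s_i,z_i)$ and $(s_i,z_{i-1})$ of weight $w$ is a swap
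in which $\nu_i$ is the point mass at $z_i$. Edge-disjoint cycles give disjoint swaps.
The triangle inequality along at most $2k$ edges, each of leverage at most
$\delta/(4k^2)$, gives both inequalities in~\eqref{eq:light} with constant
$\delta\le\delta'$.

For (iv), each labelled interval has length at least $1/\mu(y)\ge2^{-d}$, and the
interval of an open cell strictly contains one. No cell is therefore open after $d$
rounds. Write $\nu_\pm=\nu_{y,I_\pm}$, so that $\nu_{y,I}=(\nu_++\nu_-)/2$. A pair of
tokens $(s,w),(s',w)$ gives a swap with weight $w/2$, states $s,s'$ and distributions
$\nu_\pm$. Its matrix $\Gamma_\sigma$ is the contribution of these two tokens to $C'$,
so the swaps are disjoint. Halving tokens and sharing unpaired ones leave $C'$
unchanged.

Put $\bar f(y)=\sum_sC(s,y)f(s)/\mu(y)$. A mean minimizes squared error, so for every $g$,
\[
 \cE_{CD^{-1}C}(f,g)=\sum_{y,z}B_C(y,z)\sum_sC(s,y)\big(f(s)-g(z)\big)^2
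 \ge\cE_C(f,\bar f).
\]
Every token $(s,w)$ at $y$ satisfies $w(f(s)-\bar f(y))^2\le\frac\delta4\cE_C(f,\bar f)$,
by the way the edges were cut. Hence
\[
 \tfrac w2\big(f(s)-f(s')\big)^2\le\tfrac\delta2\,\cE_C(f,\bar f)\le\delta\,\cE_{C'}(f,g).
\]
Next, the cell contributes at least $|I|\mu(y)\Var_{\nu_{y,I}}(g)$ to $\cE_{C'}(f,g)$,
and this variance is at least $(\nu_+g-\nu_-g)^2/4$. Since $w\le\delta'|I|\mu(y)/2$, the
second inequality in~\eqref{eq:light} follows.

It remains to prove (i). In a repetition of Thin, at most $16k^2N/\delta$ edges are not
selected, and there are at most $d+1$ different weights. All but $\tO(N/\delta)$ edges
thus lie on cycles, and half of those are deleted. Passing to binary expansions again
cannot increase the number of edges. So Thin ends with $\tO(N/\delta)$ edges, and takes
time $\tO(MN^\gamma)$.

On a graph with $M$ edges, Square starts with at most $M+32N/\delta$ tokens. At most $M$
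cells are open in any round, since each has its own endpoint of a labelled interval in
its interior. Halving adds at most $4/\delta'$ tokens to an open cell. Token weights stay
between $2^{-d}\delta/16$ and $2U$, so each cell has $\tO(1)$ unpaired tokens. Square
therefore takes time $\tO(M+N/\delta)$. Summing over the $J=O(L)$ levels gives (i).
\end{proof}

\section{Related work}
Gillespie's algorithm~\citep{Gillespie77} simulates every jump. The samplers of
\citet{RT13} and \citet{ZR21} condition on the Poisson grid behind
equation~\eqref{eq:unif}, while \citet{Sherlock21} sums that series directly. All of
these have costs that can grow linearly with $\Omega t$. Slow-scale
methods~\citep{CGP05} avoid this when the fast part of the system equilibrates, and
other samplers work with a time-discretized model~\citep{YCS26}. We need no separation
of time scales.

For reversible processes, \citet{OSV12} compute the action of the matrix exponential in
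nearly linear time, with polylogarithmic dependence on the accuracy. Their rational
approximation uses the fact that the spectrum is real.

Alternating squaring with sparsification is due to \citet{RV05} and \citet{PS14}, and
\citet{CKPPRSV17} developed it for directed Laplacian systems. Thin is the
degree-preserving sparsifier of \citet{CGPSSW18}, applied to a bipartite
graph~\citep[see also][]{STZ23}. The closest result to ours is that of \citet{APPSV23},
who sparsify long random walks on Eulerian graphs in nearly linear time. Their guarantee
is spectral, and gives transition probabilities between sets for a walk started in
stationarity. Such a guarantee does not control a given initial state. For example, a
sparse expander spectrally approximates the complete graph, but all neighbours of one
vertex may lie in a prescribed half of the states.

Our main contribution is an analysis that controls every initial state, however small its
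stationary probability. We follow a transition probability through the sequence of swaps,
as \citet{KS16} follow a Laplacian through a random elimination. The quantity we follow is
a polynomial of very high degree in the flow, so it is not a martingale. We bound its
drift using entropy and a specially chosen convex function, in the manner of the Bellman
function method~\citep{NTV99}.

Section~\ref{sec:inference} combines this analysis with established tools. These are
randomized telescoping sums~\citep{RG15}, pseudo-marginal MCMC~\citep{AR09} with the sign
correction of \citet{LGASS15}, and a comparison of Dirichlet forms similar to that of
\citet{AV15}.

\section{Accuracy from every initial state}
Our main result is the following. It places no condition on the rate matrix.

\begin{theorem}\label{thm:main}
Fix $\gamma>0$. For every rate matrix $A$, time $t\ge0$ and $\epsilon\in(0,1)$,
algorithm~\ref{alg:main} takes time $\tO((m+N/\epsilon^2)N^\gamma)$ and returns a stochastic
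matrix $\hat P$ with $\tO(N/\epsilon^2)$ nonzero elements. For every function $h$ chosen
independently of $\hat P$,
\begin{equation}\label{eq:main}
 \E\,\|\hat Ph-e^{tA}h\|_\infty^2\le\epsilon^2\|h\|_\infty^2 ,
\end{equation}
where the expectation is over $\hat P$.
\end{theorem}
\begin{proof}
The cost is given by proposition~\ref{prop:alg}. The error bound follows from
lemma~\ref{lem:round} below, which controls one round. Take $\|h\|_\infty=1$. After the
$j$th exact squaring, we follow the vector $B_C^{\ell/2^j}h$. Exact squaring leaves this
unchanged, so there are three sources of error.

First, Taylor's formula gives $\|e^{tA/\ell}-B_0\|_\infty\le2(\Omega t/\ell)^2$, so
$\|e^{tA}h-B_0^\ell h\|_\infty\le\epsilon/8$. Second, by
proposition~\ref{prop:alg}(ii), the Repair steps contribute at most
$\sum_j12\beta\ell/2^j\le\epsilon/8$.

Third, there are $O(L^2)$ rounds. Apply lemma~\ref{lem:round} to each, conditionally on
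the past, with $\lambda=\log(1+2U)$, $\alpha=1/(2d)$ and $\eta=\epsilon^2L^{-c}$. As long as
its conclusions have held so far, the flows within a call of Square satisfy
$\cE_{C'}\ge(1-\alpha)^d\cE_{CD^{-1}C}\ge\frac12\cE_{CD^{-1}C}$. All swaps are then
$(\delta,\delta')$-light by proposition~\ref{prop:alg}. We have $\lambda,d=O(L)$,
$k\le L^{O(1)}$ and $\kappa=O(cL)$, with implied constants that do not depend on $c$. For
large $c$ the hypotheses of the lemma therefore hold, and the rounds contribute at most
$c\,\epsilon L^{O(1)-c/2}\le\epsilon/4$.

Run each subroutine with failure probability $\eta$. For large $c$, the probability that
any subroutine or any application of the lemma fails is at most $\epsilon^2/8$. The error is
at most $2$ on this event and at most $\epsilon/2$ otherwise, which gives~\eqref{eq:main}.
\end{proof}

Taking $h$ to be an indicator function shows that each row of $\E\hat P$ is within
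$\epsilon$ of the same row of $e^{tA}$ in total variation. Drawing from a row of $\hat P$
gives the next result.

\begin{corollary}
For any MJP and any initial state, $S(t)$ can be simulated to total variation error
$\epsilon$ in time $\tO((m+N/\epsilon^2)N^\gamma)$.
\end{corollary}

We now prove the bound for one round. A swap matters only at steps where the density of
the chain differs between the states $s_i$. At such steps the chain loses relative entropy,
and it has only a logarithmic amount to lose. This controls the first-order effect of the
swaps. Lemma~\ref{lem:response} then shows that a light swap barely changes these density
differences, which controls the effect of using it repeatedly.

Fix a flow $C$, scaled together with its swaps so that $\sum_s\mu(s)=1$. Let
$\lambda\ge\log(1+1/\min_s\mu(s))$, so that $\lambda>1$. Fix any integer $\ell\ge1$, an
initial state $o$, and $h$ with $\|h\|_\infty\le1$. For flows $C'$ with the same $\mu$, set
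\[
 F(C')=(B_{C'}^\ell h)(o).
\]
Define forward densities and backward functions by
\[
 \rho_0=1+\frac{e_o}{\mu(o)},\qquad
 \rho_{r+1}(z)=\frac1{\mu(z)}\sum_s\rho_r(s)C(s,z),\qquad
 h_r=B_C^{\ell-r}h,
\]
and put $a_r=\sqrt{\rho_r}$. Each value of $\rho_{r+1}$ is an average of values of $\rho_r$.
Hence $1\le\rho_r\le e^\lambda$, and also $\sum_s\mu(s)\rho_r(s)=2$. Sums over $r$ run from
$0$ to $\ell-1$. We will use the inequality
\begin{equation}\label{eq:hell}
 \rho\log(\rho/\rho')-\rho+\rho'\ge\big(\sqrt\rho-\sqrt{\rho'}\big)^2,
\end{equation}
which follows from $\log x\ge1-1/x$ at $x=\sqrt{\rho/\rho'}$.

By~\eqref{eq:hell}, $\cE_C(a_r,a_{r+1})$ is at most the decrease of
$\sum_s\mu(s)\rho_r(s)\log\rho_r(s)$ from step $r$ to step $r+1$, and this quantity lies in
$[0,2\lambda]$. Similarly, since $h_r=B_Ch_{r+1}$, the $r$th term of the second sum below is
the increase of $\sum_s\mu(s)\rho_r(s)h_r(s)^2$, which lies in $[0,2]$. Thus
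\begin{equation}\label{eq:budgets}
 \sum_r\cE_C(a_r,a_{r+1})\le2\lambda,\qquad
 \sum_r\sum_{s,z}C(s,z)\rho_r(s)\big(h_r(s)-h_{r+1}(z)\big)^2\le2 .
\end{equation}

Consider a swap $\sigma$ of length at most $k$. For any $f$ and $g$, both
$\sum_i|f(s_i)-f(s_{i+1})|$ and $\sum_i|\nu_ig-\nu_{i-1}g|$ are at most
$\sum_i(|f(s_i)-\nu_ig|+|f(s_i)-\nu_{i-1}g|)$. The Cauchy-Schwarz and Jensen inequalities
then give
\begin{equation}\label{eq:around}
\begin{aligned}
 w\Big(\sum_i|f(s_i)-f(s_{i+1})|\Big)^2&\le2k\,\cE_{\Gamma_\sigma}(f,g),\\
 w\Big(\sum_i|\nu_ig-\nu_{i-1}g|\Big)^2&\le2k\,\cE_{\Gamma_\sigma}(f,g).
\end{aligned}
\end{equation}
We measure differences across the swap at step $r$ by the seminorm
\[
 |f|_r=\sqrt w\,\max_{i,j}\frac{|f(s_i)-f(s_j)|}{\max(a_r(s_i),a_r(s_j))}.
\]
Let $s_*$ be a state of the swap at which $a_r$ is smallest. Then
\[
 f^\top\Delta_\sigma g'=w\sum_i\big(f(s_i)-f(s_*)\big)(\nu_ig'-\nu_{i-1}g'),
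\]
and $\sqrt w\,|f(s_i)-f(s_*)|\le a_r(s_i)|f|_r$. Adding and subtracting $g(s_i)$ in the last
factor, and arguing as for~\eqref{eq:around}, we get for all $f,g,g'$,
\begin{equation}\label{eq:bilinear}
 |f^\top\Delta_\sigma g'|\le|f|_r
 \Big(2k\sum_{s,z}\Gamma_\sigma(s,z)\rho_r(s)\big(g(s)-g'(z)\big)^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:response}
Let $\sigma$ have length at most $k$, satisfy $\Gamma_\sigma\le C$, and satisfy the first
inequality in~\eqref{eq:light} with $800k\lambda\delta\le1$. For $\xi=\pm1$, let
$\tilde\rho_r$ be the forward densities of $C+\xi\Delta_\sigma$ started from $\rho_0$, and
put $v_r=\tilde\rho_r-\rho_r$. Then
\[
 \sum_r|v_r|_r^2\le800k\lambda\delta\sum_r|\rho_r|_r^2 .
\]
\end{lemma}
\begin{proof}
On $[1,e^\lambda]$, define $\phi(\rho)=\rho(2-\lambda^{-1}\log\rho)$. It satisfies
$\rho\le\phi(\rho)\le2\rho$ and $0\le\phi'\le2$. We follow the energy
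\[
 Q_r=\sum_s\mu(s)\frac{v_r(s)^2}{\phi(\rho_r(s))},\qquad Q_0=0.
\]
Fix $r$, and split $v_{r+1}=\bar v+b$ into an average and a source:
\[
 \bar v(z)=\frac{(v_r^\top C)(z)}{\mu(z)},\qquad
 b(z)=\frac{\xi\,(\tilde\rho_r^\top\Delta_\sigma)(z)}{\mu(z)}.
\]
Write $u=v_r/\phi(\rho_r)$ and $\bar u=\bar v/\phi(\rho_{r+1})$. The energy lost by averaging
is
\[
 R_r=Q_r-\sum_z\mu(z)\frac{\bar v(z)^2}{\phi(\rho_{r+1}(z))}.
\]

We first bound $R_r$ from below. The function $(\rho,v)\mapsto v^2/\phi(\rho)$ exceeds its
tangent plane at $(\rho',v')$ by exactly
\[
 \phi(\rho)\Big(\frac v{\phi(\rho)}-\frac{v'}{\phi(\rho')}\Big)^2
 +\Big(\frac{v'}{\phi(\rho')}\Big)^2\big[\phi(\rho')+\phi'(\rho')(\rho-\rho')-\phi(\rho)\big].
\]
The square bracket is $\lambda^{-1}$ times the left side of~\eqref{eq:hell}. Take
$(\rho,v)=(\rho_r(s),v_r(s))$ and $(\rho',v')=(\rho_{r+1}(z),\bar v(z))$, multiply by $C(s,z)$
and sum. The linear terms cancel for each $z$, and so
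\begin{equation}\label{eq:diss}
 R_r\ge\sum_{s,z}C(s,z)\Big[\rho_r(s)\big(u(s)-\bar u(z)\big)^2
 +\lambda^{-1}\bar u(z)^2\big(a_r(s)-a_{r+1}(z)\big)^2\Big].
\end{equation}

Next we bound the energy added by the source. Expanding the square,
\[
 Q_{r+1}=Q_r-R_r+2\xi\,\tilde\rho_r^\top\Delta_\sigma\bar u
 +\sum_z\mu(z)\frac{b(z)^2}{\phi(\rho_{r+1}(z))}.
\]
By~\eqref{eq:bilinear} with $(g,g')=(u,\bar u)$, and by~\eqref{eq:diss}, the third term is at
most
\[
 2|\tilde\rho_r|_r\sqrt{2kR_r}\le\tfrac12R_r+4k|\tilde\rho_r|_r^2 .
\]
For the fourth, we have
$(\tilde\rho_r^\top\Delta_\sigma)(z)=w\sum_i(\tilde\rho_r(s_i)-\tilde\rho_r(s_{i+1}))\nu_i(z)$.
By the Cauchy-Schwarz inequality,
\[
 \big(\mu(z)b(z)\big)^2\le|\tilde\rho_r|_r^2\,
 \Big(w\sum_i\big(\rho_r(s_i)+\rho_r(s_{i+1})\big)\nu_i(z)\Big)\sum_i\nu_i(z).
\]
The middle factor equals $(\rho_r^\top\Gamma_\sigma)(z)$, which is at most
$\mu(z)\rho_{r+1}(z)$. The fourth term is therefore at most $k|\tilde\rho_r|_r^2$. Summing
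over $r$ and using $Q_\ell\ge0=Q_0$,
\begin{equation}\label{eq:source}
 \sum_rR_r\le10k\sum_r|\tilde\rho_r|_r^2 .
\end{equation}

Finally we use lightness. Let $s_i,s_j$ attain the maximum in $|v_r|_r$, and set
$a^*=\max(a_r(s_i),a_r(s_j))$. On $[1,e^{\lambda/2}]$, define
$\psi(a)=\phi(\min(a,a^*)^2)/a^*$. Then $0\le\psi(a)\le2a$, and $\psi$ is $4$-Lipschitz. Put
$f=u\,\psi(a_r)$ and $g=\bar u\,\psi(a_{r+1})$. At $s_i$ and $s_j$ we have $f=v_r/a^*$, and for
all $s,z$,
\[
 |f(s)-g(z)|\le2a_r(s)|u(s)-\bar u(z)|+4|\bar u(z)|\,|a_r(s)-a_{r+1}(z)| .
\]
Using $(2x+4y)^2\le20(x^2+y^2)$ with~\eqref{eq:light} and~\eqref{eq:diss},
\[
 |v_r|_r^2=w\big(f(s_i)-f(s_j)\big)^2\le\delta\,\cE_C(f,g)\le20\lambda\delta R_r .
\]
Together with~\eqref{eq:source} and $\tilde\rho_r=\rho_r+v_r$, this gives
\[
 \sum_r|v_r|_r^2\le400k\lambda\delta\sum_r\big(|\rho_r|_r^2+|v_r|_r^2\big).
\]
Since $400k\lambda\delta\le\frac12$, the result follows.
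\end{proof}

The next lemma sums the variance and the bias over a family of swaps. Neither bound
depends on the number of swaps or on $\ell$.

\begin{lemma}\label{lem:sum}
Consider a family of swaps that is disjoint in $C$, each satisfying the hypotheses of
lemma~\ref{lem:response}. Then
\begin{align*}
 \sum_\sigma\max_{\xi=\pm1}\big(F(C+\xi\Delta_\sigma)-F(C)\big)^2&\le128\,k\lambda\delta,\\
 \sum_\sigma\big|F(C+\Delta_\sigma)+F(C-\Delta_\sigma)-2F(C)\big|&\le500\,k^{3/2}\lambda\sqrt\delta .
\end{align*}
\end{lemma}
\begin{proof}
For each swap, using its own seminorm, define
\[
 I_\sigma=\sum_r|\rho_r|_r^2,\qquad
 H_\sigma=\sum_r\sum_{s,z}\Gamma_\sigma(s,z)\rho_r(s)\big(h_r(s)-h_{r+1}(z)\big)^2 .
\]
We have $|\rho_r|_r^2\le4w\max_{i,j}(a_r(s_i)-a_r(s_j))^2$. This is at most
$4\delta\,\cE_C(a_r,a_{r+1})$ by~\eqref{eq:light}, and at most
$8k\,\cE_{\Gamma_\sigma}(a_r,a_{r+1})$ by~\eqref{eq:around}. Disjointness
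and~\eqref{eq:budgets} now give
\begin{equation}\label{eq:IH}
 I_\sigma\le8\lambda\delta,\qquad\sum_\sigma I_\sigma\le16k\lambda,\qquad\sum_\sigma H_\sigma\le2 .
\end{equation}

With $\tilde\rho_r$ as in lemma~\ref{lem:response}, consider
$\sum_s\mu(s)\tilde\rho_r(s)h_r(s)$. Since $\mu$ is stationary for both flows, this equals
$\mu h+F(C)$ at $r=0$ and $\mu h+F(C+\xi\Delta_\sigma)$ at $r=\ell$. Summing its increments,
\begin{equation}\label{eq:duhamel}
 F(C+\xi\Delta_\sigma)-F(C)=\xi\sum_r(\rho_r+v_r)^\top\Delta_\sigma h_{r+1}.
\end{equation}
Lemma~\ref{lem:response} gives $\sum_r|\rho_r+v_r|_r^2\le4I_\sigma$. By~\eqref{eq:bilinear}
with $(g,g')=(h_r,h_{r+1})$, the square of~\eqref{eq:duhamel} is at most
$8kI_\sigma H_\sigma$. The first claim follows from~\eqref{eq:IH}.

When we add~\eqref{eq:duhamel} for $\xi=1$ and $\xi=-1$, the terms in $\rho_r$ cancel.
By~\eqref{eq:bilinear} and lemma~\ref{lem:response}, what remains has absolute value at most
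\[
 2\big(2k\cdot800k\lambda\delta\,I_\sigma H_\sigma\big)^{1/2}
 =80k\big(\lambda\delta\,I_\sigma H_\sigma\big)^{1/2}.
\]
Since $\sum_\sigma\sqrt{I_\sigma H_\sigma}\le\sqrt{32k\lambda}$ by~\eqref{eq:IH}, the second
claim follows.
\end{proof}

Lemma~\ref{lem:sum} compares all swaps at one flow, whereas the flow changes during a
round. We deal with this by revealing the swaps in a random order.

\begin{lemma}\label{lem:round}
Let $C'$ result from a round of $M\ge1$ swaps of length at most $k$ that are
$(\delta,\delta')$-light in $C$. Let $\eta\in(0,1)$, $\alpha\in(0,\frac12]$ and
$\kappa=\log(8NM/\eta)$. Suppose that
\[
 \delta\le\delta'\le\frac{\alpha^2}{16k\kappa},\qquad1600k\lambda\delta\le1 .
\]
Then for any fixed $\ell$ and $h$ with $\|h\|_\infty\le1$, with probability at least $1-\eta$,
\[
 \cE_{C'}\ge(1-\alpha)\cE_C\qquad\text{and}\qquad
 \|B_{C'}^\ell h-B_C^\ell h\|_\infty\le500\,k^{3/2}\lambda\kappa\sqrt\delta .
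\]
\end{lemma}
\begin{proof}
Order the swaps uniformly at random, and let $C_j$ be the flow after the first $j$ of them.
Thus $C_0=C$ and $C_M=C'$.

We first control $\cE_{C_j}$. Pairs $(f,g)$, taken modulo those with $\cE_C(f,g)=0$, form a
Euclidean space of dimension at most $2N$ with squared norm $\cE_C$. We can write
\begin{align*}
 f^\top\Delta_\sigma g'&=w\sum_i\big(f(s_i)-f(s_1)\big)(\nu_ig'-\nu_{i-1}g')\\
 &=w\sum_i\big(f(s_i)-f(s_{i+1})\big)(\nu_ig'-\nu_1g').
\end{align*}
By~\eqref{eq:light} and~\eqref{eq:around}, for all $(f,g)$ and $(f',g')$,
\[
 (f^\top\Delta_\sigma g')^2\le2k\min\big\{\delta\,\cE_C(f,g)\,\cE_{\Gamma_\sigma}(f',g'),\;
 \delta'\,\cE_{\Gamma_\sigma}(f,g)\,\cE_C(f',g')\big\}.
\]
This bilinear form is therefore given by a matrix $T_\sigma$ on our Euclidean space. By
disjointness, $\sum_\sigma T_\sigma^\top T_\sigma$ and $\sum_\sigma T_\sigma T_\sigma^\top$ both
have norm at most $2k\delta'$. For any fixed subfamily, the bound for matrix Rademacher
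series~\citep{Tropp12} then states that
\[
 P\Big(\big\|\textstyle\sum_\sigma\xi_\sigma T_\sigma\big\|\ge x\Big)
 \le4N\exp\big(-x^2/(4k\delta')\big).
\]
Applying a swap changes $\cE(f,g)$ by $-2\xi_\sigma f^\top\Delta_\sigma g$. Condition on the
order, take $x=\alpha/2$, and use a union bound over $j$. With probability at least
$1-\eta/2$,
\begin{equation}\label{eq:stable}
 \cE_{C_j}\ge(1-\alpha)\cE_C\qquad\text{for all } j .
\end{equation}

Now fix an initial state, and stop the sequence $F(C_j)$ at the first $j$ for which the
inequality in~\eqref{eq:stable} fails. Before then, the $M-j$ remaining swaps are disjoint in
$C_j$, and satisfy the first inequality in~\eqref{eq:light} there with constant $2\delta$. The
next swap is uniform among them, with a uniform sign. Put
\[
 b=354\,k^{3/2}\lambda\sqrt\delta,\qquad V=256\,k\lambda\delta .
\]
By lemma~\ref{lem:sum} applied to $C_j$, the next increment is bounded by $\sqrt V$. Its
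conditional mean has absolute value at most $b/(M-j)$, and its conditional second moment is
at most $V/(M-j)$.

Since $\sum_{j<M}1/(M-j)\le\kappa$, the total drift is at most $\kappa b$. The martingale part
has increments bounded by $2\sqrt V$ and predictable variance at most $\kappa V$. By the
inequality of \citet{Freedman75}, its absolute value exceeds $x$ with probability at most
\[
 2\exp\Big(-\frac{x^2}{2\kappa V+4x\sqrt V/3}\Big),
\]
which is at most $2e^{-\kappa}$ for $x=3\kappa\sqrt V$. A union bound over the $N$ initial
states costs at most $\eta/4$, and
$\kappa(b+3\sqrt V)\le500k^{3/2}\lambda\kappa\sqrt\delta$.
\end{proof}

\section{Parameter inference}\label{sec:inference}
Unlike $B^K$ in equation~\eqref{eq:unif}, the matrix $\hat P$ is biased. Because its cost
grows only like $\epsilon^{-2}$, the bias can be removed for a polylogarithmic factor in
expected cost. The result may have negative elements.

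\begin{proposition}\label{prop:unbiased}
For every $A$, $t$ and $\epsilon\in(0,1)$, there is a random matrix $\check P$ with
$\E\check P=e^{tA}$ that satisfies~\eqref{eq:main}. It can be generated and applied to a
vector in expected time $\tO((m+N/\epsilon^2)N^\gamma)$.
\end{proposition}
\begin{proof}
Let $R=\lceil\log_2(1+\Omega t)\rceil$ and $\epsilon_r=2^{-r/2}\epsilon/(2R+3)$. For
$0\le r\le R$, let $\hat P_r$ be an output of algorithm~\ref{alg:main} with accuracy
$\epsilon_r$. With $B$ and $K$ as in~\eqref{eq:unif}, choose
$K_0=O(\Omega t+\log(1/\epsilon_R))$ such that $P(K>K_0)\le\epsilon_R/2$. Draw $K'$ from the
distribution of $K$ given $K>K_0$, and set
\[
 \hat P_{R+1}=\sum_{j\le K_0}P(K=j)B^j+P(K>K_0)B^{K'} .
\]
This has mean $e^{tA}$ and error at most $\epsilon_R\|h\|_\infty$. Applying it takes expected
time $\tO(m2^R)$. With independent $Z_r\sim\text{Bernoulli}(2^{-r})$, define
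\[
 \check P=\hat P_0+\sum_{r=0}^R2^rZ_r(\hat P_{r+1}-\hat P_r).
\]
Its mean telescopes to $e^{tA}$. By Minkowski's inequality, its root mean square error for
$\|h\|_\infty=1$ is at most $\epsilon_0+\sum_r2^{r/2}\cdot2\epsilon_r=\epsilon$. We need to
generate $\hat P_r$ with probability at most $3\cdot2^{-r}$, which gives the expected cost.
\end{proof}

We make two assumptions for the rest of this section.

\begin{assumption}\label{asmp:chi}
For all $\theta$ we have $P(X\mid\theta)>0$, and the nonzero elements of $A(\theta)$ and
$G_1,\dots,G_n$ can be listed in time $O(m+nN)$. There is a known $\chi\ge1$ such that, for
all $\theta$, $s$ and $i\le j$,
\[
 P(x_i,\dots,x_j\mid S(t_i)=s,\theta)\le\chi\,P(x_i,\dots,x_j\mid x_1,\dots,x_{i-1},\theta).
\]
\end{assumption}
\noindent If the likelihood of every path lies in $[l,u]$ with $l>0$, as \citet{ZR21} assume,
we can take $\chi=u/l$. Often $\chi$ is much smaller. Suppose the diagonal elements of each
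$G_i$ are within a factor $b$ of one another, and that so are the rows of each $P_i$,
elementwise. The left side then varies with $s$ by a factor of at most $b^2$, so $\chi=b^2$
works for every $n$ and $N$. The assumption is not useful for noise-free observations of
unlikely transitions.

\begin{assumption}\label{asmp:gap}
The ideal sampler with proposal $q(\vartheta\mid\theta)$ has a spectral gap $\Gap>0$. That is,
its Dirichlet form satisfies $\cD_I(g)\ge\Gap\cdot\Var(g\mid X)$ for all $g$ with finite
posterior variance.
\end{assumption}

Let $\check P(X\mid\theta)$ be the right side of~\eqref{eq:lik}, with the $P_i$ replaced by
independent matrices $\check P_i$ from proposition~\ref{prop:unbiased} with
$\epsilon^2=1/(5n\chi^2)$. We evaluate the product from right to left.

\begin{algorithm}[H]
\caption{MH for MJP parameters with sparse random transition matrices}\label{alg:mh}
\begin{tabular}{ll}
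\textbf{Input:} & The current parameter $\theta$ and its stored likelihood estimate $Y\neq0$.\\
\textbf{Output:} & A new parameter and likelihood estimate.\\ \hline
\end{tabular}
\begin{algorithmic}[1]
\State Propose $\vartheta\sim q(\cdot\mid\theta)$, and generate $Y^*=\check P(X\mid\vartheta)$.
\State Return $(\vartheta,Y^*)$ with probability
 $1\wedge\dfrac{|Y^*|P(\vartheta)q(\theta\mid\vartheta)}{|Y|P(\theta)q(\vartheta\mid\theta)}$,
 and otherwise return $(\theta,Y)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mcmc}
Under assumptions~\ref{asmp:chi} and~\ref{asmp:gap}, let $(\theta_j,Y_j)$ be the stationary
Markov chain of algorithm~\ref{alg:mh}. For every $f$ with finite posterior variance,
\[
 \hat f_T=\frac{\sum_{j\le T}f(\theta_j)\sgn Y_j}{\sum_{j\le T}\sgn Y_j}
\]
converges almost surely to $\E[f\mid X]$, and $\sqrt T(\hat f_T-\E[f\mid X])$ is asymptotically
normal with variance at most $36\Var(f\mid X)/\Gap$. Apart from handling the prior and the
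proposal, an iteration that proposes $\vartheta$ has expected cost at most
\[
 (nm+n^2\chi^2N)\,N^\gamma
\]
times a polynomial in $\log\big(Nn\chi(2+t_{end}\max_sA_s(\vartheta))\big)$.
\end{theorem}
\noindent For comparison, the supremum of the ideal sampler's asymptotic variance over
functions of unit posterior variance is $2/\Gap-1$.

\begin{proof}
The cost follows from proposition~\ref{prop:unbiased}. Put
$\zeta=\check P(X\mid\theta)/P(X\mid\theta)$, and write $\E_\theta$ for expectation over $\zeta$.
We first show that
\begin{equation}\label{eq:zeta}
 \E_\theta\zeta=1,\qquad\E_\theta(\zeta-1)^2\le\tfrac14 .
\end{equation}
Write $\check P_i=P_i+(\check P_i-P_i)$ and expand the product. There is one term for each set
$\{i_1<\dots<i_r\}$ of positions holding a difference. These terms are orthogonal, because the
differences are independent with mean zero. The row vector before position $i_1$ is nonnegative,
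with sum $P(x_1,\dots,x_{i_1-1}\mid\theta)$. Each difference is followed by a nonnegative matrix
of the form $G_iP_{i+1}\cdots P_jG_j$. By assumption~\ref{asmp:chi}, its largest row sum is at
most $\chi P(x_i,\dots,x_j\mid x_1,\dots,x_{i-1},\theta)$. Applying~\eqref{eq:main} to one
difference at a time, conditionally on those to its right, the term has second moment at most
$(\epsilon\chi)^{2r}P(X\mid\theta)^2$. Hence
$\E_\theta(\zeta-1)^2\le(1+\epsilon^2\chi^2)^n-1\le e^{1/5}-1$, which gives~\eqref{eq:zeta}.

Let $\Pi$ be the posterior. The chain $(\theta,\zeta)$ is an MH chain, reversible with respect
to the law that weights $\Pi(\dif\theta)P(\dif\zeta\mid\theta)$ by $|\zeta|/Z$. Here
$1\le Z\le\sqrt{5/4}$. Write $\cD$ and $\langle\cdot,\cdot\rangle$ for its Dirichlet form and
inner product. Let $\omega=1\wedge|\zeta|$, so that
$\E_\theta\omega\ge1-\E_\theta|\zeta-1|\ge\frac12$. For square integrable $g(\theta,\zeta)$, define
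\[
 \bar g(\theta)=\frac{\E_\theta[\omega g]}{\E_\theta\omega},\qquad
 V(\theta)=\E_\theta[\omega(g-\bar g)^2].
\]
Let $\mathtt{acc}(\theta)$ be the probability that the ideal sampler accepts a move from $\theta$.
Assumption~\ref{asmp:gap} for the indicator of a set $E$ gives
$\int_E\mathtt{acc}\,\dif\Pi\ge\Gap\,\Pi(E)(1-\Pi(E))$. Since $\Pi$ has no atoms, taking $E$ small
shows that $\mathtt{acc}\ge\Gap$ almost everywhere.

If $\varrho$ is the ideal MH ratio and primes denote proposed values, then
$|\zeta|\wedge\varrho|\zeta'|\ge(1\wedge\varrho)\,\omega\omega'$. Insert this into $\cD(g)$, expand
the square around $\bar g$, and use the reversibility of the ideal sampler. This gives
\begin{equation}\label{eq:dir}
 Z\cD(g)\ge\tfrac14\cD_I(\bar g)+\tfrac12\int\mathtt{acc}\cdot V\,\dif\Pi
 \ge\frac{\Gap}4\Big(\Var(\bar g\mid X)+\int V\dif\Pi\Big).
\end{equation}
In particular $\cD(g)=0$ only for constant $g$, so the chain is ergodic.

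Assume that $\E[f\mid X]=0$, and put $f^*=f\sgn\zeta$. The stationary means of $f^*$ and
$\sgn\zeta$ are $0$ and $1/Z$, so the ergodic theorem gives almost sure convergence. Next,
$\E_\theta[\zeta g]=\bar g+\E_\theta[\zeta(g-\bar g)]$. By the Cauchy-Schwarz inequality, the square
of the last term is at most $V\,\E_\theta\max(|\zeta|,\zeta^2)\le3V$. Therefore,
using~\eqref{eq:dir},
\[
 Z^2\langle f^*,g\rangle^2\le4\Var(f\mid X)\Big(\Var(\bar g\mid X)+\int V\dif\Pi\Big)
 \le\frac{16Z\Var(f\mid X)}{\Gap}\,\cD(g).
\]
For a stationary ergodic reversible chain, a bound $\langle f^*,g\rangle^2\le K\cD(g)$ for all $g$
implies a central limit theorem for $f^*$ with variance at most $2K$~\citep{KV86}. Dividing by
the average sign multiplies this variance by $Z^2$. The result is at most
$32Z\Var(f\mid X)/\Gap$, and $32Z\le36$.
\end{proof}

\section{Conclusion}
We have shown that the transition matrix of any finite-state MJP can be replaced, at Monte Carlo
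accuracy from every initial state, by a sparse random matrix generated in almost-linear time. The
rates enter only through logarithms. For observations of bounded informativeness, this gives
consistent parameter inference without a typical iteration traversing a Poisson grid or forming a
dense matrix exponential.

These are complexity results. The logarithmic factors are large, and we have not implemented the
algorithms. Algorithm~\ref{alg:mh} samples parameters and not paths, and its cost bound improves on
uniformization when $\Omega t_{end}$ is large compared with $n^2\chi^2N^\gamma$.

Several questions remain. Our errors are additive and hold for each fixed test function. We do not
know whether an entire row of $e^{tA}$ can be computed to constant total variation error in
almost-linear time. It would also be useful to have a nonnegative unbiased version of $\hat P$,
which would give exact simulation. Finally, the factor $n^2$ arises because the estimates at
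$\theta$ and $\vartheta$ are independent. \citet{ZR21} avoid such noise by sharing one grid
symmetrically between the two parameters. Sharing the swaps in the same way might give a cost that
is linear in the number of observations as well.

\end{document}
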